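# Explaining Confounding Bias with the Least Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden common cause U can make the outcome distribution observed under a treatment X differ from the one produced by intervention. Geiger, Janzing and Schölkopf showed that the Kullback-Leibler divergence between the two is at most I(U : X). We ask the converse question: given both distributions, how small can I(U : X) be? We prove that its least value exceeds the divergence by at most 1/e nats, for all finite ranges of treatment and outcome. For T successive treatments, the largest possible excess is exactly $g_T$, where $g_0=0$ and $g_{t+1}=g_t+e^{-1-g_t}$, so that $g_T=\ln T-1+o(1)$. If no treatment has conditional probability above β < 1, we also find the optimal multiplicative bound, which does not depend on T. Moreover, the interval that the divergence bound gives for any linear causal effect is then at most 1/(1−β) times as wide as the sharp interval, and this factor is optimal too. Deciding whether the divergence bound is attained exactly is NP-hard.

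## 1 INTRODUCTION

Observational data restrict a causal effect much more strongly if the treatment is known to depend only weakly on hidden causes of the outcome. Geiger et al. [2014] expressed such knowledge as an upper bound on mutual information and derived a simple constraint on the interventional distribution. In their Section 4.2.3 they point out that their method handles arbitrary ranges but gives up some tightness compared with modeling the confounder explicitly. They do not say how much is given up.

The loss could conceivably be large. Their constraint adds up one divergence for each treatment value, whereas a single confounder has to produce all these divergences at once. We determine the worst-case loss exactly, both for one treatment and for a sequence of treatments.

### 1.1 THE FORMAL FRAMEWORK

We use causal models in the sense of [Pearl, 2000]. Consider the DAG with arrows $U\to X$, $U\to Y$ and $X\to Y$, where U is hidden. Theorem 3 of [Geiger et al., 2014] states that

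$$\sum_x p(x)\,\mathrm D[p(Y|x)\,\|\,p(Y|\mathrm{do}\,x)]\;\le\;\min\{\mathrm I(U:X),\,\mathfrak C_{U\to Y}\},\tag{1}$$

where $\mathfrak C$ is the causal strength of [Janzing et al., 2013]. We write Δ for the left-hand side and call it the *deviation*. As in that work, I(U : X) is called the *back-door dependence*.

Fix the observed and the interventional distribution. The second term of the minimum in (1) can always be made equal to Δ. Let U be a copy of X, and let Y have distribution $p(y|x)$ if $u=x$ and $(p(y|\mathrm{do}\,x)-p(x,y))/(1-p(x))$ otherwise. This confounder, however, has the largest possible back-door dependence, H(X). Our subject is the infimum K of the back-door dependence over all models that produce both distributions. It is the threshold below which a bound on I(U : X) refutes the proposed interventional distribution.

### 1.2 RELATED WORK

**Information constraints on confounding:** Raginsky [2011] studied the divergence between observation and intervention as a form of directed information. The work closest to ours is [Jiang et al., 2023], which gives two programs with a mutual information constraint. One ranges over response functions and has $nm^n$ unknowns for n treatments and m outcomes. The other is small but treats one treatment value at a time. Jung and Kang [2026] bound divergences by functions of the propensity score, and Breunig [2026] studies a restriction that compares conditional and unconditional mutual information. We know of no earlier converse to (1).

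**Sensitivity models:** Sharp bounds are available under pointwise restrictions on odds or density ratios, for general treatments [Frauen et al., 2023] and over several periods [Tan, 2023]. Jin et al. [2026] use average restrictions for a binary treatment. These models do not constrain the information that one confounder carries about all treatment values together.

**Coupling and sampling:** Distributions are *jointly mixable* if they have a coupling with constant sum [Wang, 2015], a property that is hard to decide [Haus, 2015]. Our proofs bound the cost of spreading distributions until they become jointly mixable. Lemma 2 is the standard argument behind the Shapley-Folkman lemma [Starr, 1969]. The picture of selecting one of many candidate samples at a cost close to a divergence comes from channel simulation [Harsha et al., 2010, Li and El Gamal, 2018]. There the cost is an entropy and the distribution of the selected index is free, while here that distribution is prescribed. The constant 1/e also occurs in approximating minimum-entropy couplings [Compton et al., 2023].

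### 1.3 OUR APPROACH

We build a confounder backward in time. At each history, the weights belonging to the different treatments must be coupled so that their sum never exceeds one. This can require spreading some of them, and the cost of spreading is exactly the excess of back-door dependence over deviation (Section 2).

In the *first part* (Section 3) we bound this cost and obtain the results in Table 1. In the *second part* (Section 4) we give scenarios showing that none of the constants can be improved.

Table 1: Worst-case loss of inequality (1) and of its extension to T periods. Here β < 1 bounds the observed conditional treatment probabilities.

| Sec. | Loss measured by | Supremum | Extremal scenario |
|---|---|---|---|
| 3.1 | $K-\Delta$ | $g_T$, with $g_1=1/e$ | 4.1 |
| 3.2 | $K/\Delta$ | $\dfrac{\ln(1/\beta)}{\ln(1/\beta)-1+\beta}$ | 4.2 |
| 3.3 | ratio of interval widths | $1/(1-\beta)$ | 4.3 |

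## 2 PREREQUISITES

All observed variables have finite ranges. The range of U is arbitrary, although every confounder we construct is finite. Logarithms are natural. For $m\ge0$ and $d>0$ put

$$\varphi(m):=m\ln m,\qquad \ell(m,d):=m\ln\frac md-m+d\ \ge 0,$$

with $0\ln0=0$. We repeatedly use $\varphi(ab)=b\varphi(a)+a\varphi(b)$. In particular, if $W\ge0$ has mean one and $c\ge0$, then

$$\mathbb E\varphi(cW)-\varphi(c)=c\,\mathbb E\varphi(W).\tag{2}$$

### 2.1 MODELS AND ADMISSIBLE PAIRS

With T periods, the variables are $U,X_1,Y_1,\dots,X_T,Y_T$, and each may depend on all earlier ones. A *history* of length $|h|=t$ is a value $h=(x_1,y_1,\dots,x_t,y_t)$ of $H_t:=(X_1,Y_1,\dots,X_t,Y_t)$. We write $h_s$ for its first s periods, and $hx$ and $hxy$ for its extensions.

A *model* M consists of a distribution of U, treatment kernels $\alpha(x|h,u)$ and outcome kernels $\omega(y|hx,u)$. Define

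$$\pi_u(h):=\prod_{s\le|h|}\alpha(x_s|h_{s-1},u),\qquad q_u(h):=\prod_{s\le|h|}\omega(y_s|h_{s-1}x_s,u).$$

The model *induces*

$$p(h)=\mathbb E[\pi_U(h)q_U(h)],\qquad q(h)=\mathbb E[q_U(h)].$$

Thus p is the observed distribution, and $q(h)=P(y_1,\dots,y_t\,|\,\mathrm{do}\,x_1,\dots,x_t)$.

An *interventional table* is a nonnegative function q on histories with $q(\emptyset)=1$ and $\sum_yq(hxy)=q(h)$ for all x and all $|h|<T$. We write $q(y|hx):=q(hxy)/q(h)$ when $q(h)>0$. A distribution p of $H_T$ and a table q form an *admissible pair* if

$$p(h)\le q(h)\quad\text{for all }h.$$

For T = 1 these are the bounds of Manski [1990]. Every induced pair is admissible. For an admissible pair put $\rho(h):=p(h)/q(h)\in[0,1]$, with $\rho(h):=0$ if $q(h)=0$.

### 2.2 BACK-DOOR DEPENDENCE AND DEVIATION

We measure back-door dependence over T periods by a directed information [Massey, 1990]:

$$B(M):=\sum_{t=1}^T\mathrm I(U:X_t\,|\,H_{t-1}),\qquad K(p,q):=\inf\{B(M):M\text{ induces }(p,q)\}.$$

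Let $q^\circ(h):=\prod_{s\le|h|}p(y_s|h_{s-1}x_s)$, where undefined conditionals are fixed arbitrarily. This table is the g-formula of Robins [1986], the answer obtained by ignoring U. The deviation of a table q is

$$\Delta(p,q):=\sum_{|h|=T}p(h)\ln\frac{q^\circ(h)}{q(h)}\in[0,\infty].$$

When it is finite, the chain rule gives

$$\Delta(p,q)=\sum_{|h|<T}\sum_xp(hx)\,\mathrm D[p(\cdot|hx)\,\|\,q(\cdot|hx)].\tag{3}$$

For T = 1 we recover the quantities of Section 1.1. The next lemma is the routine extension of (1).

**Lemma 1.** *If M induces (p, q), then*

$$B(M)-\Delta(p,q)=\mathbb E\ln\frac{\pi_U(H_T)}{\rho(H_T)}=\sum_{|h|=T}\Big(\mathbb E\big[q_U(h)\varphi(\pi_U(h))\big]-q(h)\varphi(\rho(h))\Big)\ge0.$$

*Equality holds iff, for each h of length T, $\pi_U(h)=\rho(h)$ almost surely on $\{q_U(h)>0\}$.*

*Proof.* With $S:=\sum_t\mathrm H(X_t|H_{t-1})$, we have $B(M)=S+\mathbb E\ln\pi_U(H_T)$ and $\Delta=S+\mathbb E\ln\rho(H_T)$. This gives the identities. If $q(h)>0$, then $\rho(h)$ is the mean of $\pi_U(h)$ under the distribution of U reweighted by $q_U(h)/q(h)$. Apply Jensen's inequality to the strictly convex function φ. □

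### 2.3 PACKINGS

Suppose we are given the distributions of finitely valued variables $A_1,\dots,A_n\in[0,1]$ with $\sum_i\mathbb EA_i\le1$. A *packing* is a coupling of these variables, together with finitely valued variables $A_1',\dots,A_n'\ge0$, such that

$$\mathbb E[A_i'\,|\,A_i]=A_i\ \text{ for all }i,\qquad \bar A:=\sum_iA_i'\le1.$$

Its *cost* is

$$C:=\sum_i\mathbb E[\varphi(A_i')-\varphi(A_i)].$$

A mixture of packings is a packing of the mixed distributions, and its cost is the average of their costs.

Call a tuple of distributions *elementary* if one of them has at most two atoms and all the others are point masses.

**Lemma 2.** *Every tuple of finitely supported distributions on [0, 1] is a finite convex combination of elementary tuples, each with the same sum of means as the given tuple.*

*Proof.* Consider all tuples of distributions on the given n supports that have the given sum of means. They form a bounded polytope, defined by nonnegativity and n + 1 linear equations. A vertex has at most n + 1 nonzero coordinates, and each of the n distributions needs at least one. Hence all vertices are elementary. □

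### 2.4 BUILDING MODELS FROM PACKINGS

Fix an admissible pair and a history h with $q(h)>0$. A *partial model at h* is a model for the remaining $T-|h|$ periods, with finite U, together with a *weight* $A=A(U)\in[0,1]$. We require, for all continuations v of length $T-|h|$,

$$\mathbb E[q_U(v)]=\frac{q(hv)}{q(h)},\qquad \mathbb E[A\,\pi_U(v)q_U(v)]=\frac{p(hv)}{q(h)}.\tag{4}$$

Since $\sum_v\pi_u(v)q_u(v)=1$, this implies $\mathbb EA=\rho(h)$. The *excess* of the partial model is

$$G:=\sum_v\Big(\mathbb E\big[q_U(v)\varphi(A\pi_U(v))\big]-\frac{q(hv)}{q(h)}\varphi(\rho(hv))\Big).$$

If $|h|=T$, the constant weight $A=\rho(h)$ gives a partial model with $G=0$. If $h=\emptyset$, then $\mathbb EA=1$ forces $A=1$. A partial model at ∅ is therefore a model M inducing (p, q), and Lemma 1 gives $G=B(M)-\Delta$.

Now let $|h|<T$. Suppose that a partial model with confounder $U_{hxy}$, weight $A_{hxy}$ and excess $G_{hxy}$ is given at every $hxy$ with $q(hxy)>0$. For each x, draw $Z_x\sim q(\cdot|hx)$ and then the confounder of the partial model at $hxZ_x$. Let $V_x$ be the resulting pair, and let $A_x$ be the corresponding weight, which is a function of $V_x$. Then $\mathbb EA_x=p(hx)/q(h)$, so $\sum_x\mathbb EA_x=\rho(h)\le1$.

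**Lemma 3.** *Each packing of $(A_x)_x$ yields a partial model at h with weight $A_h=\bar A$ and excess*

$$G_h=C+\sum_{x,y}q(y|hx)\,G_{hxy}.$$

*Proof.* Draw the variables of the packing. Then draw each $V_x$ from its conditional distribution given $A_x$, using fresh randomness. Each $V_x$ has its original distribution, and

$$\mathbb E[A_x'\,|\,V_x]=A_x.\tag{5}$$

Put $U:=(V_x,A_x')_x$. Given U, the first treatment is x with probability $A_x'/\bar A$, and is arbitrary if $\bar A=0$. Treatment x produces the outcome $Z_x$. From then on, use the partial model at $hxZ_x$ with the confounder stored in $V_x$. The remaining kernels are arbitrary.

If $Z_x\ne y$, then $q_U(xyv)=0$. If $Z_x=y$, then

$$q_U(xyv)=q_{U_{hxy}}(v),\qquad \bar A\,\pi_U(xyv)=A_x'\,\pi_{U_{hxy}}(v).$$

Thus (4) at h follows from (5) and from (4) at the histories $hxy$. Where $q(hxy)=0$, all terms vanish by admissibility.

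Let $\xi(V_x):=\sum_vq_{U_{hxy}}(v)\varphi(\pi_{U_{hxy}}(v))$, evaluated at $y=Z_x$. The product rule for φ gives

$$\sum_{y,v}q_U(xyv)\,\varphi\big(\bar A\,\pi_U(xyv)\big)=\varphi(A_x')+A_x'\,\xi(V_x).$$

By (5), the expectation of the right-hand side is

$$\mathbb E[\varphi(A_x')-\varphi(A_x)]+\mathbb E[\varphi(A_x)+A_x\xi(V_x)].$$

By the product rule again, the last expectation equals

$$\sum_yq(y|hx)\sum_v\mathbb E\big[q_{U_{hxy}}(v)\varphi(A_{hxy}\pi_{U_{hxy}}(v))\big].$$

Sum over x and subtract the terms involving ρ. □

## 3 THE RELATION BETWEEN DEVIATION AND LEAST BACK-DOOR DEPENDENCE

Section 3.1 assumes only admissibility. Sections 3.2 and 3.3 also use the observed treatment probabilities, and remain informative when confounding is very weak.

### 3.1 BOUNDING THE DIFFERENCE

Here we compare:
- the least back-door dependence K,
- the deviation Δ plus a constant that depends only on T.

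Let $\delta_0:=1$, $\delta_{t+1}:=\delta_te^{-\delta_t}$ and $g_t:=\delta_1+\dots+\delta_t$. Then

$$\delta_{t+1}=e^{-1-g_t},\qquad g_{t+1}=g_t+e^{-1-g_t}.\tag{6}$$

The first values are $g_1=1/e\approx0.368$, $g_2\approx0.623$ and $g_3\approx0.820$. The increments

$$e^{g_{t+1}}-e^{g_t}=\frac{e^{\delta_{t+1}}-1}{e\,\delta_{t+1}}$$

lie between $1/e$ and $e^{1/e}-1<0.45$. Hence $g_t\to\infty$, $\delta_t\to0$, and the increments tend to $1/e$. It follows that

$$\ln(1+T/e)\le g_T\le\ln(1+0.45\,T),\qquad g_T=\ln T-1+o(1).$$

To control the accumulated cost we use, for $0<\delta\le1$, the potential

$$f_\delta(m):=\inf_{0<d\le\delta}\ell(m,d)=\begin{cases}0,&m\le\delta,\\ \ell(m,\delta),&m\ge\delta.\end{cases}$$

Its derivative is $\max\{0,\ln(m/\delta)\}$, so it is nondecreasing and convex. Since $f_\delta(0)=0$, it is also superadditive. For $\delta':=\delta e^{-\delta}$ we have

$$f_\delta\le f_{\delta'},\qquad f_{\delta'}(1)=f_\delta(1)+\delta'.\tag{7}$$

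In particular, $f_{\delta_T}(1)=g_T$.

**Lemma 4.** *Let $A_1,\dots,A_n$ be as in Section 2.3, let $0<\delta\le1$, and put $\delta'=\delta e^{-\delta}$. There is a packing with*

$$C+\sum_i\mathbb Ef_\delta(A_i)\le\mathbb Ef_{\delta'}(\bar A).$$

*Proof.* Both sides are linear under mixing, so by Lemma 2 we may assume that the tuple is elementary. If $\sum_iA_i\le1$ almost surely, take $A_i'=A_i$. Then $C=0$, and the claim follows from superadditivity and (7).

Otherwise we may assume that $A_1$ has two atoms $a<b$ and that the other variables are constants $m_i$ whose sum r satisfies $r>1-b$. Define a function R of $A_1$ as follows. On $\{A_1=b\}$ it equals $r_b:=1-b$. On $\{A_1=a\}$ it equals the number $r_a$ for which $\mathbb ER=r$. Then $0\le r_b<r<r_a$. Set

$$A_1':=A_1,\qquad A_i':=m_iR/r\quad(i\ge2).$$

The sum $\bar A=A_1+R$ has mean at most one and equals one on $\{A_1=b\}$. It is therefore at most one on $\{A_1=a\}$, and we have a packing. By (2), $C=\mathbb E\varphi(R)-\varphi(r)$.

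Put $d:=\min\{r_a,\delta'\}\in(0,\delta]$. Since $\ell(\cdot,d)-\varphi$ is affine,

$$C=\mathbb E\ell(R,d)-\ell(r,d)\le\mathbb E\ell(R,d)-f_\delta(r)\le\mathbb E\ell(R,d)-\sum_{i\ge2}f_\delta(m_i).$$

It remains to show that, pointwise,

$$\ell(R,d)+f_\delta(A_1)\le f_{\delta'}(A_1+R).\tag{8}$$

If $A_1=a$, or if $A_1=b$ and $r_b\ge\delta'$, then $\ell(R,d)=f_{\delta'}(R)$. In both cases (8) follows from (7) and superadditivity.

If $A_1=b$ and $r_b<\delta'$, then $r_b\le d$, and so $\ell(r_b,d)\le d\le\delta'$. The left-hand side of (8) is then at most $\delta'+f_\delta(1)=f_{\delta'}(1)$, which is its right-hand side. □

**Theorem 1.** *Every admissible pair is induced by a model M with $B(M)\le\Delta(p,q)+g_T$. Hence*

$$\Delta(p,q)\le K(p,q)\le\Delta(p,q)+g_T.$$

*For every T, the upper bound is attained by a pair with binary treatments and outcomes.*

*Proof.* By induction on $k=T-|h|$ we construct a partial model at each h with $q(h)>0$ such that

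$$G_h\le\mathbb Ef_{\delta_k}(A_h).$$

For $k=0$ take the constant weight, which has $G_h=0$. For $k\ge1$, the induction hypothesis gives $\sum_yq(y|hx)G_{hxy}\le\mathbb Ef_{\delta_{k-1}}(A_x)$ for each x. Apply Lemma 3 to the packing from Lemma 4 with $\delta=\delta_{k-1}$. This yields

$$G_h\le C+\sum_x\mathbb Ef_{\delta_{k-1}}(A_x)\le\mathbb Ef_{\delta_k}(A_h).$$

At the empty history the weight is one, so $B(M)-\Delta\le f_{\delta_T}(1)=g_T$. The lower bound is Lemma 1, and Section 4.1 gives the extremal pair. □

For a single treatment, the back-door bound in (1) is thus within about 0.53 bits of being attained, for every admissible pair.

### 3.2 BOUNDING THE RATIO

Here we compare:
- the least back-door dependence K,
- a multiple of Δ that depends only on the largest treatment probability.

For a variable $A\in[0,1]$ define

$$J(A):=\mathbb E\varphi(1-A)-\varphi(1-\mathbb EA)\ge0.$$

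**Lemma 5.** *Let $A_1,\dots,A_n$ be as in Section 2.3. There is a packing with*

$$C+J(\bar A)\le\sum_iJ(A_i).$$

*Proof.* In the decomposition of Lemma 2, all components have the same sum of means, and hence the same $\mathbb E\bar A$. Under this mixing the left-hand side is linear and the right-hand side is concave. It therefore suffices to treat elementary tuples.

If all variables are constant, take $A_i'=A_i$. Otherwise let $A_1$ be nonconstant with mean $z<1$, and let the others be constants $m_i$ with sum $r\le1-z$. Put

$$W:=\frac{1-A_1}{1-z},\qquad A_1':=A_1,\qquad A_i':=m_iW\quad(i\ge2).$$

Then $\mathbb EW=1$ and $1-\bar A=(1-z-r)W\ge0$, so this is a packing. By (2),

$$C+J(\bar A)=r\,\mathbb E\varphi(W)+(1-z-r)\,\mathbb E\varphi(W)=J(A_1).\qquad\square$$

Fix an admissible pair. For $|h|<T$ with $q(h)>0$ and a treatment x, draw $Z\sim q(\cdot|hx)$ and put $R_{hx}:=\rho(hxZ)$. Its mean is $m_{hx}:=p(hx)/q(h)$. Let N be binary with $P(N=1|Z)=R_{hx}$, and define

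$$I_{hx}:=\mathrm I(N:Z),\qquad\Lambda(p,q):=\sum_{|h|<T}\sum_xq(h)\,I_{hx}.$$

For T = 1, the term $I_x$ is the mutual information between the event that the natural treatment is x and the outcome under do x.

**Proposition 1.** *Every admissible pair is induced by a model M with $B(M)\le\Lambda(p,q)$.*

*Proof.* Start from the constant weights at length T, and apply Lemma 3 with the packings of Lemma 5. Since $\mathbb EA_{hxy}=\rho(hxy)$, the mixture $A_x$ satisfies

$$J(A_x)=\sum_yq(y|hx)J(A_{hxy})+J(R_{hx}).$$

Consequently,

$$q(h)\big(G_h+J(A_h)\big)\le\sum_{x,y}q(hxy)\big(G_{hxy}+J(A_{hxy})\big)+\sum_xq(h)J(R_{hx}).$$

Both G and J vanish at length T. Summing over h and telescoping gives

$$B(M)-\Delta\le\sum_{h,x}q(h)J(R_{hx}).\tag{9}$$

We have $\rho(hxy)/m_{hx}=p(y|hx)/q(y|hx)$ whenever $p(hxy)>0$, so (3) can be written as

$$\Delta=\sum_{h,x}q(h)\big(\mathbb E\varphi(R_{hx})-\varphi(m_{hx})\big).\tag{10}$$

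Finally,

$$I_{hx}=\mathrm H(N)-\mathrm H(N|Z)=\mathbb E\varphi(R_{hx})-\varphi(m_{hx})+J(R_{hx}).$$

Adding (9) and (10) proves the claim. □

For $0<\beta<1$ put

$$\gamma(\beta):=\frac{1-\beta}{\ell(1,\beta)},\qquad c(\beta):=1+\gamma(\beta)=\frac{\ln(1/\beta)}{\ln(1/\beta)-1+\beta}.$$

**Lemma 6.** *If $0<m\le\beta<1$ and $0\le r\le1$, then $\ell(1-r,1-m)\le\gamma(\beta)\,\ell(r,m)$.*

*Proof.* The expansion $1/\gamma(m)=\sum_{j\ge1}(1-m)^j/(j+1)$ shows that γ is increasing, so we may take $\beta=m$. Let

$$F(r):=\gamma(m)\ell(r,m)-\ell(1-r,1-m).$$

Then $F(m)=F'(m)=F(1)=0$. The second derivative $\gamma(m)/r-1/(1-r)$ changes sign once, from positive to negative, at some $r_0$. If $r_0\le m$, strict concavity on $[m,1]$ would give $F(1)<0$. Hence $r_0>m$. Convexity now gives $F\ge0$ on $[0,r_0]$, and concavity gives $F\ge0$ on $[r_0,1]$. □

**Theorem 2.** *Let (p, q) be admissible, with $p(x|h)\le\beta<1$ for all x and all $|h|<T$ with $p(h)>0$. Then some model M inducing (p, q) has*

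$$B(M)\le c(\beta)\,\Delta(p,q).$$

*For every β and T, the constant is best possible.*

*Proof.* Use the model of Proposition 1. Terms with $m_{hx}=0$ vanish in both (9) and (10). For the others, $m_{hx}=\rho(h)p(x|h)\le\beta$, and Lemma 6 gives

$$J(R_{hx})=\mathbb E\ell(1-R_{hx},1-m_{hx})\le\gamma(\beta)\big(\mathbb E\varphi(R_{hx})-\varphi(m_{hx})\big).$$

Thus $B(M)-\Delta\le\gamma(\beta)\Delta$. Optimality is shown in Section 4.2. □

For example, $c(1/2)\approx3.59$ and $c(1/10)\approx1.64$, and $c(\beta)\to1$ as $\beta\to0$.

### 3.3 BOUNDING THE LOSS IN ESTIMATING CAUSAL EFFECTS

Given p and a bound ε on confounding, we compare:
- the set $\mathcal Q(\varepsilon)$ of tables q such that some model with $B(M)\le\varepsilon$ induces (p, q),
- the set $\mathcal D(\varepsilon)$ of all tables q with $\Delta(p,q)\le\varepsilon$.

The first set gives the sharp bounds on causal effects. The second is what the divergence bound provides, and it contains the first by Lemma 1.

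A *linear effect* is an affine function L of q. Average causal effects are examples, as are mean outcomes under treatment rules that adapt to the history. Optimizing L over $\mathcal D(\varepsilon)$ is a convex program with one unknown per history. For T = 1 this means $nm$ unknowns, in place of the $nm^n$ needed for response functions. The *width* of a set of numbers is its supremum minus its infimum.

**Theorem 3.** *Suppose that $p(X_1=x)\le\beta<1$ for all x. For every $\varepsilon\ge0$,*

$$\beta q^\circ+(1-\beta)\,\mathcal D(\varepsilon)\ \subseteq\ \mathcal Q(\varepsilon)\ \subseteq\ \mathcal D(\varepsilon).$$

*Hence every linear effect satisfies*

$$\operatorname{width}L(\mathcal D(\varepsilon))\le\frac1{1-\beta}\operatorname{width}L(\mathcal Q(\varepsilon)).$$

*For every β and T, the factor is best possible.*

*Proof.* Let $q\in\mathcal D(\varepsilon)$ and $q^*:=\beta q^\circ+(1-\beta)q$. If $p(hx)>0$, then $p(hxy)=a\,q^\circ(hxy)$ for all y, where a is the product of the observed treatment probabilities along $hx$. Its first factor is at most β, so $a\le\beta$. Hence $(p,q^*)$ is admissible. By Proposition 1 it suffices to show that $\Lambda(p,q^*)\le\Delta(p,q)$.

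Consider the variables N and Z that define $I_{hx}$ for the pair $(p,q^*)$. If $p(hx)=0$, then $I_{hx}=0$. Otherwise $q(h)>0$, because $\Delta(p,q)$ is finite. Given $N=1$, the distribution of Z is $p(\cdot|hx)$. Given $N=0$, it is the distribution ν proportional to

$$q^*(hxy)-p(hxy)=(1-\beta)\,q(h)\,q(y|hx)+(\beta-a)\,q^\circ(h)\,p(y|hx).$$

So ν is a mixture of $q(\cdot|hx)$ and $p(\cdot|hx)$.

For any reference distribution, $\mathrm I(N:Z)$ is at most the average divergence of $P(Z|N)$ from it. Taking ν as the reference and then using convexity of the divergence, we obtain

$$q^*(h)I_{hx}\le p(hx)\,\mathrm D[p(\cdot|hx)\,\|\,\nu]\le p(hx)\,\mathrm D[p(\cdot|hx)\,\|\,q(\cdot|hx)].$$

Summing over h and x and using (3) gives $\Lambda(p,q^*)\le\Delta(p,q)$. The statement on widths follows because L is affine. Optimality is shown in Section 4.3. □

With n equally frequent doses, the interval from the divergence bound is at most $n/(n-1)$ times as wide as the sharp one. The loss therefore vanishes in the regime where explicit modeling of response functions is most expensive.

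## 4 SCENARIOS THAT LIMIT FURTHER IMPROVEMENT

The first three scenarios complete the proofs of Theorems 1 to 3. The fourth concerns exact computation.

### 4.1 A DROP-OUT SCENARIO

Patients take a drug for up to T periods. No side effect is ever observed, but only because each patient quits just before one would occur.

Let $X_t=1$ denote taking the drug and $Y_t=1$ a side effect. Put $\lambda_t:=\delta_{T+1-t}$ and $\sigma_t:=\prod_{s\le t}(1-\lambda_s)$.

- Under p, all outcomes are zero. A patient who has not yet quit does so in period t with probability $\lambda_t$, and never resumes.
- Under q, if $x_1=\dots=x_t=1$ and there has been no earlier side effect, then $Y_t=1$ with probability $\lambda_t$. In all other cases $Y_t=0$.

Let $k_t$ be the history of t periods on the drug without side effects. Then $p(k_t)=q(k_t)=\sigma_t$. An observed history with quitting time t has $p=\sigma_{t-1}\lambda_t$ and $q=\sigma_{t-1}$, and hence $\rho=\lambda_t$. The pair is admissible.

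Take any model that induces it. The following statements hold almost surely. Since $p(k_t)=q(k_t)$, we have $\pi_U(k_t)=1$ whenever $q_U(k_t)>0$. Let $k_t'$ be $k_t$ with its last outcome changed to one. Since $p(k_t')=0$, we have $\pi_U(k_t)=\pi_U(k_t')=0$ whenever $q_U(k_t')>0$. Moreover,

$$q_U(k_{t-1})=q_U(k_t)+q_U(k_t').$$

Thus $q_U(k_{t-1})>0$ implies $\pi_U(k_{t-1})=1$ and $\pi_U(k_t)\in\{0,1\}$. In other words, U determines each decision to continue or quit. Treatments after quitting are deterministic as well, so $\pi_U(H_T)=1$. Lemma 1 gives

$$B(M)-\Delta=\Gamma_T:=\sum_{t=1}^T\sigma_{t-1}\lambda_t\ln\frac1{\lambda_t}.$$

Splitting off the first period and using (6),

$$\Gamma_T=\delta_T(1+g_{T-1})+(1-\delta_T)\Gamma_{T-1},\qquad\Gamma_0=0.$$

By induction, $\Gamma_T=g_{T-1}+\delta_T=g_T$. This holds for every inducing model, and such models exist by the first part of Theorem 1. Hence $K=\Delta+g_T$.

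The deviation itself stays bounded:

$$\Delta=\sum_t\sigma_t\ln\frac1{1-\lambda_t}\le\sum_t\sigma_{t-1}\lambda_t<1.$$

So less than one nat of bias can require about $\ln T$ nats of confounding.

### 4.2 A SCENARIO WITH RARE RESPONDERS

Let T = 1 and let Y be binary. Give treatment 0 probability β, and divide the remaining probability among treatments of probability at most β. For those treatments put $q(\cdot|x)=p(\cdot|x)$. A small fraction $\eta<\beta$ of the population would respond to treatment 0, and all of them receive it:

$$q(1|0)=p(X=0,Y=1)=\eta.$$

Then $R_0$ equals 1 with probability η, and $(\beta-\eta)/(1-\eta)$ otherwise. By (10),

$$\Delta=\mathbb E\ell(R_0,\beta)=\eta\,\ell(1,\beta)+O(\eta^2).$$

In any inducing model, draw $Z\sim\omega(\cdot|0,U)$ independently of X given U, and let N indicate $X=0$. This pair has the distribution used to define $I_0$. Data processing gives

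$$\mathrm I(U:X)\ge\mathrm I(N:Z).\tag{11}$$

The event $Z=1$ has probability η and forces $N=1$, so the right-hand side is at least $\eta\ln(1/\beta)$. Hence $\liminf_{\eta\to0}K/\Delta\ge c(\beta)$.

For T > 1, append periods with constant outcomes and with independent treatments that are uniform on at least $1/\beta$ values. This leaves Δ unchanged, and $B(M)\ge\mathrm I(U:X_1)$.

The scenario also shows that the direction of the divergence matters. Corollary 1 of [Geiger et al., 2014] bounds the reversed deviation by $\mathrm D[p(U)p(X)\|p(U,X)]$. Here the reversed deviation is $O(\eta)$. Yet every inducing model has $P(X=0|U)=1$ with positive probability, which makes that bound infinite. The reversed inequality therefore has no converse of the kind given in Theorems 1 and 2.

### 4.3 ESTIMATING ONE RESPONSE PROBABILITY

Keep the treatment distribution of Section 4.2, let $p(Y=1|X=0)=1/2$, and take $L(q)=q(1|0)$. Admissibility confines $L(\mathcal Q(\varepsilon))$ to an interval of length $1-\beta$, whereas the width of $L(\mathcal D(\varepsilon))$ tends to one as $\varepsilon\to\infty$. This proves optimality in Theorem 3. Further periods can be appended as before.

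One may also add the constraints $p\le q$ to the convex program. Theorem 3 then remains an upper bound on the loss, and some loss persists. At $q(1|0)=1/2+\eta$, the least deviation is $2\beta\eta^2+O(|\eta|^3)$, while the right-hand side of (11) is $2\beta\eta^2/(1-\beta)+O(|\eta|^3)$. Letting $\varepsilon\to0$ shows that the best factor for the augmented program lies between $(1-\beta)^{-1/2}$ and $(1-\beta)^{-1}$. We have not determined it.

### 4.4 A PARTITION SCENARIO

**Proposition 2.** *For T = 1 and binary Y, it is NP-hard to decide whether an admissible pair with rational entries is induced by a model with $\mathrm I(U:X)=\Delta$. This holds even when Δ is one bit.*

*Proof.* We reduce from the NP-complete problem PARTITION [Karp, 1972], which asks whether positive integers $w_1,\dots,w_n$ with sum w have a subset of sum $w/2$. We may assume $w_x\le w/2$ for all x. Put

$$p(x,1)=w_x/w,\qquad p(x,0)=0,\qquad q(1|x)=1/2.$$

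This pair is admissible, and $\Delta=\ln2$.

If there is a subset of sum $w/2$, let U be that subset or its complement, each with probability 1/2. Choose $x\in U$ with probability $2w_x/w$, and let the outcome be one iff the treatment belongs to U. This model induces (p, q) and has $\mathrm I(U:X)=\ln2$.

Conversely, suppose that $\mathrm I(U:X)=\Delta$. For each x, at least one of $q_U(x,0)$ and $q_U(x,1)$ is positive. The equality condition in Lemma 1 then gives $\alpha(x|U)\in\{0,2w_x/w\}$ almost surely. These probabilities sum to one, so their support is a subset of sum $w/2$. □

## 5 CONCLUSIONS

The divergence between observation and intervention was known to be a lower bound on the information that a confounder carries about the treatment. We showed that it nearly equals the least such information, and found the exact worst-case loss as a difference, as a ratio, and in the width of the resulting intervals. The difference can grow logarithmically with the number of periods. The other two losses are bounded independently of the horizon once treatment probabilities are bounded away from one.

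Our constructions use finite observed ranges and allow each variable to depend on its entire past. If further arrows are known to be absent, Lemma 1 still holds, but the least confounding may be larger. How much larger it can be for a given DAG remains open.

## References

C. Breunig. Unconfoundedness as an information constraint. arXiv:2611.03550, 2026.

S. Compton, D. Katz, B. Qi, K. Greenewald, and M. Kocaoglu. Minimum-entropy coupling approximation guarantees beyond the majorization barrier. In *AISTATS*, 2023.

D. Frauen, V. Melnychuk, and S. Feuerriegel. Sharp bounds for generalized causal sensitivity analysis. In *NeurIPS*, 2023.

P. Geiger, D. Janzing, and B. Schölkopf. Estimating causal effects by bounding confounding. In *UAI*, 2014.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1), 2010.

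U.-U. Haus. Bounding stochastic dependence, joint mixability of matrices, and multidimensional bottleneck assignment problems. *Operations Research Letters*, 43(1), 2015.

D. Janzing, D. Balduzzi, M. Grosse-Wentrup, and B. Schölkopf. Quantifying causal influences. *Annals of Statistics*, 41(5), 2013.

Z. Jiang, L. Wei, and M. Kocaoglu. Approximate causal effect identification under weak confounding. In *ICML*, 2023.

Y. Jin, Z. Ren, and Z. Zhou. Sensitivity analysis under the f-sensitivity model: A distributional robustness perspective. *Operations Research*, 74(2), 2026.

Y. Jung and B. Kang. Information-theoretic causal bounds under unmeasured confounding. arXiv:2601.17160, 2026.

R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, 1972.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

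C. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80(2), 1990.

J. Massey. Causality, feedback and directed information. In *International Symposium on Information Theory and Its Applications*, 1990.

J. Pearl. *Causality*. Cambridge University Press, 2000.

M. Raginsky. Directed information and Pearl's causal calculus. In *Allerton Conference on Communication, Control, and Computing*, 2011.

J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7, 1986.

R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1), 1969.

Z. Tan. Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725, 2023.

R. Wang. Current open questions in complete mixability. *Probability Surveys*, 12, 2015.
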